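\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FM}{\mathcal{F}^{\rm M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fM}{\mathfrak{M}}

\title{Sharp Limits of Finite-Regime Approximation in Risk-Sensitive Credit Portfolio Optimization under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
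\maketitle

\begin{abstract}
In the credit market of Bo, Liao and Yu, with $n$ defaultable assets and countably many hidden regimes, the optimal risk-sensitive portfolio is driven by an infinite-dimensional filter. This paper determines how well it can be replaced by the optimal portfolio of a market with $m$ regimes. The horizon is fixed, and in both markets the drifts, the default intensities, their reciprocals and the switching rates obey a fixed bound. When the reduced market must serve a compact set of at least two risk sensitivities, the minimax regret is $\exp\{-(\kappa_n^{-1}+o(1))\ln m\ln\ln m\}$, where $(1-e^{-\kappa_n})^n=e^{-2\kappa_n}$. A single market attains this rate, and the same rate holds for relative entropy. For one risk sensitivity we find the exponent within a factor of two, even if the reduced chain may switch arbitrarily fast. We also show that $\exp\{(\kappa_n+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)\}$ bits are necessary and sufficient to specify $\epsilon$-optimal strategies over this class of markets. Without a common bound on the true switching rates, the minimax regret does not tend to zero.
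\end{abstract}

\section{Introduction}\label{sec:intro}

Risk-sensitive investment has been solved for increasingly rich descriptions of the economy. Bielecki and Pliska~\cite{BP} treat observable factors; Nagai and Peng~\cite{NP} let the factors be hidden; Capponi, et al.~\cite{CFP} and Bo and Capponi~\cite{BC} combine default risk with finitely many hidden regimes; Bo, et al.~\cite{BLY19} allow default contagion and countably many observable regimes. Our starting point is Bo, et al.~\cite{BLY}, where the countably many regimes are hidden. The optimal strategy is obtained there from a quadratic BSDE with jumps whose driver depends on an infinite-dimensional filter.

Countable state spaces are motivated in \cite{BLY} by numerical implementation, but an implementation has to run a finite filter. The natural improvement of \cite{BLY} is therefore a theorem that replaces the market by one with $m$ hidden regimes and bounds the resulting loss. We prove such a theorem, and we construct a market on which its rate cannot be improved, including the leading constant in the exponent.

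Several related approximation results are available. For observable regimes, \cite{BLY19} truncates the state space and bounds the error by the probability of leaving the retained states, which can decay arbitrarily slowly. Kontoyiannis and Meyn~\cite{KM} approximate diffusions by finite hidden Markov models. Emerson~\cite{Em} uses Hankel operators to rule out exact finite-dimensional quantum filters and to measure their local memory. The closest sharp result known to us is due to Ma, et al.~\cite{MWY}: order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ components are necessary and sufficient to approximate, within relative entropy $\epsilon$, every Gaussian mixture with means in a fixed interval. In our language this is the case of one asset, no default and a regime that never moves. We know of no earlier matching bounds for a moving regime, either for relative entropy or for portfolio regret.

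Our contribution has two parts. Fix the horizon and a bound on the drifts, the default intensities and their reciprocals, and let $\kappa_n>0$ be the unique solution of
\begin{align}\label{eq:kappa}
(1-e^{-\kappa_n})^n=e^{-2\kappa_n}.
\end{align}
Thus $e^{\kappa_1}$ is the golden ratio and $e^{\kappa_2}=2$.
\begin{itemize}
\item[(i)] Suppose that the switching rates of both markets also obey the fixed bound, and that the reduced market must serve a compact set of at least two risk sensitivities. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the number of regimes needed for regret $\epsilon$ is, in the worst case,
\begin{align}\label{eq:intro}
\exp\left\{(\kappa_n+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right\}.
\end{align}
The same holds for relative entropy, so regime switching exponentiates the answer of \cite{MWY}. One market, depending only on $n$, is hard for all small $\epsilon$. It has constant default intensities, whereas the upper bound allows both physical and information-induced contagion. Hence contagion does not change the constant.

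\item[(ii)] For a single risk sensitivity and bounded true switching rates, \eqref{eq:intro} is also the number of bits needed to specify an $\epsilon$-optimal strategy by any method (Theorem~\ref{thm:bits}). We deduce that tailoring the reduced market to one investor, and letting it switch arbitrarily fast, can at most halve the exponent in \eqref{eq:intro}. We do not determine the exact constant in that setting. If the true switching rates have no common bound, as is allowed in \cite{BLY}, the worst-case regret does not tend to zero as $m\to\infty$ (Theorem~\ref{thm:fast}).
\end{itemize}

The upper bound matches finitely many coefficients of a stochastic Taylor expansion by Carath\'eodory's theorem. This follows the cubature method of Lyons and Victoir~\cite{LV} and the moment matching of Ghosal and van der Vaart~\cite{GV}. We also use the chaos expansion of the filter, as in Lototsky, et al.~\cite{LMR}.

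The lower bound meets two obstacles. First, the market is incomplete, and one optimal portfolio gives only $n$ equations for the $2n$ filtered coefficients. We show that two investors determine these coefficients near maturity, and then continue analytically in time. Second, an $m$-state chain has about $m^2$ parameters, so counting parameters yields only half of the exponent. To obtain the other half we use positivity. Following an idea of di Dio and Kummer~\cite{DK} for exact moment problems, we confine the regime path to a grid by a nonnegative polynomial. We then let the drift of the last regime encode the whole path. This forces a reduced market to spend one regime on every path that it uses.

Section~\ref{sec:model} describes the model. Section~\ref{sec:stab} relates regret to the filtered coefficients. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:general} treats general strategies and unbounded switching rates. Three technical proofs are placed in Appendix~\ref{app}.

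\section{The model}\label{sec:model}

Fix $n\geq1$, a horizon $T>0$, an interest rate $r\geq0$ and volatilities $\sigma_1,\ldots,\sigma_n>0$. Following \cite{BLY}, a \emph{market} $\M=(S_I,p,Q,\mu,\lambda)$ consists of the following.
\begin{itemize}
\item \emph{Regimes.} The hidden Markov chain $I$ has a finite or countable state space $S_I$, an initial law $p$ and a bounded conservative generator $Q=(q_{kl})$.
\item \emph{Defaults.} The process $H$ starts at $0\in\{0,1\}^n$. Its $i$-th coordinate jumps to $1$ at a time $\tau_i$ with intensity $\lambda_i(I(t),H(t))$. No two of $I,H_1,\ldots,H_n$ jump together.
\item \emph{Prices.} Before $\tau_i$, asset $i$ has drift $\mu_i(I(t))+\lambda_i(I(t),H(t))$ and volatility $\sigma_i$, with independent Brownian noises. At $\tau_i$ its price drops to zero.
\end{itemize}
For $K\geq1$, let $\fH_K$ be the class of markets with $|\mu_i|\leq K$ and $K^{-1}\leq\lambda_i\leq K$. These markets satisfy the assumption ({\bf H}) of \cite{BLY}. Let $\fM_K\subset\fH_K$ be the subclass with $\sup_k|q_{kk}|\leq K$. We write $\fH_K^m$ and $\fM_K^m$ for the members with at most $m$ regimes.

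The investor observes $H$ and $W$, where $\sigma_iW_i(t)$ is the cumulative pre-default return of asset $i$ up to $t\wedge\tau_i$. (This process is called $W^{o,\tau}$ in \cite{BLY}.) We work on the canonical space of $(W,H)$ with its augmented filtration $(\FM_t)$. Under the reference measure $\Px^*$, the $\tau_i$ are independent unit exponential variables, and the $W_i$ are independent Brownian motions, independent of these variables and stopped at $\tau_i$. Put $\Upsilon_i(t):=H_i(t)-t\wedge\tau_i$ and $b_i(k,z):=\sigma_i^{-1}(\mu_i(k)+\lambda_i(k,z))$.

The unnormalized filter is the row vector $\rho(t)$ given, for bounded $\phi:S_I\to\R$, by
\begin{align}\label{eq:rho}
\rho(t)\phi=\mathbf{E}\left[\phi(I(t))\exp\sum_{i=1}^n\left\{\int_0^tb_idW_i+\int_0^t\ln\lambda_i\,dH_i-\int_0^{t\wedge\tau_i}\Big(\frac{b_i^2}2+\lambda_i-1\Big)ds\right\}\right].
\end{align}
Here $b_i,\lambda_i$ are evaluated at $(I(s),H(s-))$, and $\mathbf E$ averages over an independent copy of $I$. With the diagonal matrices $B_i(z):={\rm diag}(b_i(\cdot,z))$ and $\Lambda_i(z):={\rm diag}(\lambda_i(\cdot,z))$, it solves the Zakai equation
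\begin{align}\label{eq:zakai}
d\rho(t)=\rho(t)Qdt+\sum_{i=1}^n\rho(t-)\big\{B_i(H(t-))dW_i(t)+(\Lambda_i(H(t-))-\Id)d\Upsilon_i(t)\big\}.
\end{align}
The law $\Px$ of the observations has density process $L(t):=\rho(t)\one$ with respect to $\Px^*$. We set $\lambda_i^{\rm M}(t):=\rho(t-)\lambda_i(\cdot,H(t-))/L(t-)$, define $\mu_i^{\rm M}$ and $b_i^{\rm M}$ in the same way, and write $c_i:=(\mu_i^{\rm M},\lambda_i^{\rm M})$. Then $L$ is the stochastic exponential of $\sum_i\int\{b_i^{\rm M}dW_i+(\lambda_i^{\rm M}-1)d\Upsilon_i\}$.

Let $\mathcal U$ be the set of predictable $(-\infty,1)^n$-valued processes $\pi$ with $\pi_i=0$ after $\tau_i$ and $\int_0^T|\pi|^2dt<\infty$ a.s. The wealth is the same functional of the observations in every market:
\begin{align*}
\frac{dX^\pi(t)}{X^\pi(t-)}=rdt+\sum_{i=1}^n\pi_i(t)\{\sigma_idW_i(t)-rdt-dH_i(t)\},\qquad X^\pi(0)=1.
\end{align*}
For a risk sensitivity $\theta>0$ we write $\gamma:=\theta/2$, and define the criterion and the regret by
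\begin{align*}
\mathcal J_\theta(\pi;\M):=-\frac1\gamma\ln\Ex^*[L(T)X^\pi(T)^{-\gamma}],\qquad
\Reg_\theta(\pi;\M):=\sup_{\pi'\in\mathcal U}\mathcal J_\theta(\pi';\M)-\mathcal J_\theta(\pi;\M).
\end{align*}
The optimal strategy of $\M$ is denoted by $\pi^\theta$. Objects of a second market $\hat\M$ carry a hat, and $\Delta$ denotes the difference, as in $\Delta L=\hat L-L$.

From now on, $K\geq1$ and a nonempty compact set $\Theta\subset(0,\infty)$ are fixed, and $\theta\in\Theta$.

\begin{definition}
The errors of the best $m$-regime reduction of $\M$, in regret and in relative entropy on $\FM_T$, are
\begin{align*}
\mathcal R_m(\M):=\inf_{\hat\M\in\fM_K^m}\sup_{\theta\in\Theta}\Reg_\theta(\hat\pi^\theta;\M),\qquad
\mathcal K_m(\M):=\inf_{\hat\M\in\fM_K^m}\KL(\Px\,|\,\hat\Px).
\end{align*}
\end{definition}

Constants $C$ depend only on $(n,T,r,\sigma,K,\Theta)$. We write $x\preceq y$ if, for every $\eta\in(0,1)$, we have $x\leq C_\eta y^{1-\eta}$ with $C_\eta$ depending in addition on $\eta$. This relation is transitive. A positive random variable is \emph{tame} if each of its positive and negative moments is bounded by a constant. For example, $L(t)$ is tame under $\Px^*$, uniformly over $\fH_K$. If $\xi'$ is tame and each positive moment of $\xi\geq0$ is bounded by a constant, then
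\begin{align}\label{eq:holder}
\Ex^*[\xi\xi']\preceq\Ex^*[\xi]\preceq\Ex^*[\xi\xi'].
\end{align}
This is H\"older's inequality applied to $\xi^{1-\eta}\cdot\xi^\eta\xi'$, and then to the pair $(\xi\xi',1/\xi')$. Finally, for a process $U=(U_1,\ldots,U_n)$ we put $\|U\|_s^2:=\sum_i\Ex^*\int_s^T\one_{\{t\leq\tau_i\}}|U_i(t)|^2dt$.

\section{Stability of the optimal strategy}\label{sec:stab}

This section shows that close markets have close optimal strategies, and proves a converse. We first recall what we need from \cite{BLY}. Consider the BSDE
\begin{align}\label{eq:bsde}
dY(t)=f(t)dt+Z(t)^\top dW(t)+V(t)^\top d\Upsilon(t),\qquad Y(T)=0,
\end{align}
where $Z_i=V_i=0$ after $\tau_i$, $f(t):=\sup_{\pi\in(-\infty,1)^n}h(\pi;t)$ and
\begin{align*}
h(\pi;t):=\gamma r+\sum_{i=1}^n\one_{\{t\leq\tau_i\}}\Big\{&V_i-b_i^{\rm M}Z_i+\gamma(\sigma_ib_i^{\rm M}-r)\pi_i-\frac\gamma2\sigma_i^2\pi_i^2\\
&-\frac12(\gamma\sigma_i\pi_i-Z_i)^2+\lambda_i^{\rm M}-\lambda_i^{\rm M}(1-\pi_i)^{-\gamma}e^{V_i}\Big\}.
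\end{align*}
The maximizer $\pi^\theta$ is determined on $\{t\leq\tau_i\}$ by the first-order condition
\begin{align}\label{eq:foc}
\mu_i^{\rm M}-r+\sigma_iZ_i=(1+\gamma)\sigma_i^2\pi_i^\theta+\lambda_i^{\rm M}(g_i^\theta-1),\qquad g_i^\theta:=(1-\pi_i^\theta)^{-1-\gamma}e^{V_i}.
\end{align}
For $\pi\in\mathcal U$, let $\mathcal E^\pi$ be the stochastic exponential of
\[
\sum_i\int\big\{(b_i^{\rm M}+Z_i-\gamma\sigma_i\pi_i)dW_i+(\lambda_i^{\rm M}(1-\pi_i)^{-\gamma}e^{V_i}-1)d\Upsilon_i\big\}.
\]
It\^o's formula gives
\begin{align}\label{eq:identity}
L(t)X^\pi(t)^{-\gamma}e^{Y(t)-Y(0)}=\mathcal E^\pi(t)\exp\int_0^t\{f(s)-h(\pi(s);s)\}ds.
\end{align}

\begin{proposition}[{\cite[Lemma 5.11, Theorems 5.12 and 6.1]{BLY}}]\label{prop:BLY}
For $\M\in\fH_K$, BSDE \eqref{eq:bsde} has a solution such that $Y$ and $V$ are bounded, $\int Z^\top dW$ is a BMO martingale under $\Px^*$, $\pi^\theta\in\mathcal U$, and $\mathcal E^{\pi^\theta}$ is a $\Px^*$-martingale.
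\end{proposition}

Admissibility in \cite{BLY} includes a martingale condition that we have not imposed. The usual duality argument removes it. Let $\tilde\Px:=\mathcal E^{\pi^\theta}(T)\cdot\Px^*$ and $D^\pi:=X^\pi/X^{\pi^\theta}$.

\begin{lemma}\label{lem:opt}
For every $\pi\in\mathcal U$, the process $D^\pi$ is a positive local $\tilde\Px$-martingale, and
\begin{align}\label{eq:dpp}
e^{Y(t)}\leq\Ex^*\left[\frac{L(T)}{L(t)}\Big(\frac{X^\pi(T)}{X^\pi(t)}\Big)^{-\gamma}\,\Big|\,\FM_t\right],
\end{align}
with equality for $\pi=\pi^\theta$.
\end{lemma}

\begin{proof}
We have
\[
\frac{dD^\pi}{D^\pi_-}=\sum_i(\pi_i-\pi_i^\theta)\Big\{\sigma_idW_i-(r+\sigma_i^2\pi_i^\theta)dt-\frac{dH_i}{1-\pi_i^\theta}\Big\}.
\]
Under $\tilde\Px$ and before $\tau_i$, the drift of $W_i$ is $b_i^{\rm M}+Z_i-\gamma\sigma_i\pi_i^\theta$ and the intensity of $H_i$ is $\lambda_i^{\rm M}g_i^\theta(1-\pi_i^\theta)$. So the drift of $D^\pi$ vanishes by \eqref{eq:foc}, and $D^\pi$ is a supermartingale. By \eqref{eq:identity}, the right side of \eqref{eq:dpp} equals $e^{Y(t)}\tilde\Ex[(D^\pi(T)/D^\pi(t))^{-\gamma}|\FM_t]$. Jensen's inequality completes the proof.
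\end{proof}

We need a pointwise bound on $Z$ in place of the BMO estimate. It is proved in Appendix~\ref{app} by shifting the observed path, in the spirit of the bounds through Malliavin derivatives in Cheridito and Nam~\cite{CN}.

\begin{lemma}\label{lem:bounds}
For $\M\in\fH_K$ we have, $d\Px^*\otimes dt$-a.e.,
\begin{align*}
|Y(t)|+|V(t)|\leq C(T-t),\qquad|Z(t)|\leq C\sqrt{T-t},\qquad-C\leq\pi_i^\theta(t)\leq1-C^{-1}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:stab}
Let $\M,\hat\M\in\fH_K$. Then:
\begin{itemize}
\item[\rm(a)] $\Reg_\theta(\hat\pi^\theta;\M)\preceq\|\Delta\pi^\theta\|_0^2\preceq\Reg_\theta(\hat\pi^\theta;\M)$;
\item[\rm(b)] $\|\Delta Z\|_s+\|\Delta V\|_s\leq C\sqrt{T-s}\,\|\Delta c\|_s$ for $s\in[0,T]$;
\item[\rm(c)] $\|\Delta\pi^\theta\|_0^2\preceq\|\Delta c\|_0^2\preceq\KL(\Px|\hat\Px)\preceq\Ex^*|\Delta L(T)|^2$;
\item[\rm(d)] $\Reg_\theta(\hat\pi^\theta;\M)\preceq\Reg_\theta(\pi;\M)+\Reg_\theta(\pi;\hat\M)$ for every $\pi\in\mathcal U$.
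\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bounds}, all arguments of $h$ stay in a fixed compact convex set on which $h$ is smooth and strongly concave in the surviving coordinates of $\pi$.

(a) The process $f-h(\hat\pi^\theta)$ is bounded and lies between $C^{-1}|\Delta\pi^\theta|^2$ and $C|\Delta\pi^\theta|^2$. The process $\mathcal E^{\hat\pi^\theta}$ is a martingale with a tame terminal value. By \eqref{eq:identity},
\[
e^{\gamma\Reg_\theta(\hat\pi^\theta;\M)}-1=\Ex^*\Big[\mathcal E^{\hat\pi^\theta}(T)\Big(e^{\int_0^T(f-h(\hat\pi^\theta))dt}-1\Big)\Big],
\]
and \eqref{eq:holder} applies.

(b) The implicit function theorem gives
\begin{align}\label{eq:lip}
|\Delta f|+|\Delta\pi^\theta|\leq C\sum_i\one_{\{t\leq\tau_i\}}(|\Delta c_i|+|\Delta Z_i|+|\Delta V_i|).
\end{align}
It\^o's formula for $e^{\beta t}|\Delta Y(t)|^2$, with $\beta$ large, yields the standard estimate $\|\Delta Z\|_s+\|\Delta V\|_s\leq C\|\Delta c\|_s$. It\^o's isometry then gives
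\[
\|\Delta Z\|_s^2+\|\Delta V\|_s^2\leq\Ex^*\Big|\int_s^T\Delta f\,dt\Big|^2\leq C(T-s)\|\Delta c\|_s^2.
\]

(c) The first relation follows from \eqref{eq:lip} and (b). By Girsanov's theorem,
\begin{align*}
\KL(\Px|\hat\Px)=\Ex^*\Big[L(T)\sum_i\int_0^{T\wedge\tau_i}\Big\{\frac12|\Delta b_i^{\rm M}|^2+\lambda_i^{\rm M}\ln\frac{\lambda_i^{\rm M}}{\hat\lambda_i^{\rm M}}+\Delta\lambda_i^{\rm M}\Big\}dt\Big],
\end{align*}
and the integrand is at least $C^{-1}|\Delta c_i|^2$. Also $\KL(\Px|\hat\Px)\leq\Ex^*[|\Delta L(T)|^2/\hat L(T)]$. Now use \eqref{eq:holder} twice.

(d) The left side is bounded, so we may assume that both regrets on the right are at most one. Let $\psi(u):=u^{-\gamma}-1+\gamma(u-1)$. Then
\[
C^{-1}\min(1,\ln^2u)\leq\psi(u)\leq C\min(1,\ln^2u)(u+u^{-\gamma}).
\]
Lemma~\ref{lem:opt} gives $e^{\gamma\Reg_\theta(\pi;\M)}-1\geq\tilde\Ex[\psi(D^\pi(T))]$. Equality holds for $\pi=\hat\pi^\theta$, because $D^{\hat\pi^\theta}$ has bounded coefficients and is a true martingale. Consider the pseudometric
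\[
d(\pi,\pi'):=\Ex^*\big[\min\big(1,\ln^2(X^\pi(T)/X^{\pi'}(T))\big)\big]^{1/2}.
\]
By \eqref{eq:holder}, we have $d(\pi,\pi^\theta)^2\preceq\Reg_\theta(\pi;\M)$, $d(\pi,\hat\pi^\theta)^2\preceq\Reg_\theta(\pi;\hat\M)$ and $\Reg_\theta(\hat\pi^\theta;\M)\preceq d(\hat\pi^\theta,\pi^\theta)^2$. The triangle inequality gives (d).
\end{proof}

The main result of this section recovers the filtered coefficients from optimal strategies.

\begin{proposition}\label{prop:inverse}
There is a constant $T_0\in[0,T)$ with the following properties. Let $\M,\hat\M\in\fH_K$, and suppose that $\mu_i(k)\leq-1/2$ for all $i$ and all regimes $k$ of $\M$.
\begin{itemize}
\item[\rm(a)] If $\Theta$ has at least two points, then $\|\Delta c\|_{T_0}\leq C\sup_{\theta\in\Theta}\|\Delta\pi^\theta\|_0$.
\item[\rm(b)] If $\lambda_i\equiv\hat\lambda_i\equiv1$ for all $i$, then $\|\Delta c\|_{T_0}\leq C\|\Delta\pi^\theta\|_0$ for every $\theta\in\Theta$.
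\end{itemize}
\end{proposition}

\begin{proof}
Subtract the two versions of \eqref{eq:foc}, and use $|\Delta g_i^\theta|\leq C(|\Delta\pi_i^\theta|+|\Delta V_i|)$ and Lemma~\ref{lem:stab}(b). This gives
\begin{align}\label{eq:lin}
\big\|\big(\Delta\mu_i^{\rm M}-(g_i^\theta-1)\Delta\lambda_i^{\rm M}\big)_{i\leq n}\big\|_s\leq C\|\Delta\pi^\theta\|_0+C\sqrt{T-s}\,\|\Delta c\|_s.
\end{align}
In case (b) the left side is $\|\Delta c\|_s$, and the last term is absorbed when $s$ is close to $T$.

For (a), fix $\theta_1<\theta_2$ in $\Theta$. For $(\mu,\lambda)\in[-K,-1/2]\times[K^{-1},K]$, let $\bar g=\bar g(\theta,\mu,\lambda)>0$ be the unique solution of
\begin{align*}
\mu-r=\sigma_i^2\int_0^{\ln\bar g}e^{-y/(1+\gamma)}dy+\lambda(\bar g-1).
\end{align*}
This is \eqref{eq:foc} with $Z_i=V_i=0$. Since $\mu\neq r$, we have $\bar g\neq1$. The right side is then strictly increasing in both $\bar g$ and $\gamma$, so $\bar g$ is strictly decreasing in $\theta$. By compactness, $\bar g(\theta_1,\cdot)-\bar g(\theta_2,\cdot)\geq C^{-1}$.

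Lemma~\ref{lem:bounds} gives $|g_i^\theta(t)-\bar g(\theta,c_i(t))|\leq C\sqrt{T-t}$ for $t\leq\tau_i$. Hence $g_i^{\theta_1}-g_i^{\theta_2}$ is bounded below by a positive constant for $t\leq\tau_i$ near $T$. The two linear forms in \eqref{eq:lin} thus have a uniformly bounded inverse. For $s$ near $T$ we obtain $\|\Delta c\|_s\leq C\sup_\theta\|\Delta\pi^\theta\|_0+C\sqrt{T-s}\,\|\Delta c\|_s$, and the last term is again absorbed.
\end{proof}

\section{Filter expansion and finite-regime approximation}\label{sec:upper}

We next expand the likelihood in iterated integrals and match its leading coefficients. While $H=z$, equation \eqref{eq:zakai} reads $d\rho=\rho A(z)dt+\sum_i\rho B_i(z)dW_i$, where
\[
A(z):=Q-\sum_{i:z_i=0}(\Lambda_i(z)-\Id).
\]
When asset $i$ defaults, $\rho$ is multiplied by $\Lambda_i(z)$. On $\fM_K$ these operators are uniformly bounded on $\ell^\infty(S_I)$.

For a word $w=w_1\cdots w_l$ in the letters $\{0,\ldots,n\}$, put $G_w(z):=G_{w_1}(z)\cdots G_{w_l}(z)$, where $G_0:=A$ and $G_i:=B_i$. The \emph{weight} $|w|$ counts the letter $0$ twice and every other letter once. Given distinct names $i_1,\ldots,i_l$, with $0\leq l\leq n$, let $z^j$ be the state in which exactly $i_1,\ldots,i_j$ have defaulted. We call
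\begin{align}\label{eq:moment}
p\,G_{w^0}(z^0)\Lambda_{i_1}(z^0)G_{w^1}(z^1)\cdots\Lambda_{i_l}(z^{l-1})G_{w^l}(z^l)\one
\end{align}
a \emph{moment} of weight $|w^0|+\cdots+|w^l|$.

The $B_i(z)$ commute, so each $G_w$ has the form $B^{\alpha_0}AB^{\alpha_1}\cdots AB^{\alpha_j}$ with multi-indices $\alpha_0,\ldots,\alpha_j$. The generating function of these forms by weight is
\[
\sum_{j\geq0}s^{2j}(1-s)^{-n(j+1)}=\frac1{(1-s)^n-s^2},\qquad0<s<e^{-\kappa_n}.
\]
A moment involves at most $n+1$ words. Hence the number $d_N$ of expressions \eqref{eq:moment} of weight at most $N$, counted modulo this commutation, satisfies
\begin{align}\label{eq:dN}
d_N\leq e^{(\kappa_n+o(1))N}.
\end{align}

\begin{lemma}\label{lem:taylor}
Let $\M,\hat\M\in\fM_K$ and $N\geq1$. If their moments of weight at most $N$ differ by at most $N^{-N}$, then $\Ex^*|\Delta L(T)|^2\leq C^N/N!$.
\end{lemma}

\begin{proof}
Condition on the default times, which cut $[0,T]$ into at most $n+1$ intervals. On one of them, let $S_w(t)$ be the iterated It\^o integral of $dW_{w_1}\cdots dW_{w_l}$ over the first $t$ units of time, with $dW_0:=dt$. We claim that its conditional second moment is at most $(2t)^{|w|}/|w|!$. Suppose that this holds for a word of weight $d$. Appending a nonzero letter gives at most $2^dt^{d+1}/(d+1)!$ by It\^o's isometry. Appending $0$ gives at most $(2t)^{d+2}/(d!(d+2)^2)$ by Minkowski's inequality. This proves the claim.

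Iterate the linear equation for $\rho$ on each interval. The remainders tend to zero by the same estimate. Thus $L(T)$ is the sum of the moments \eqref{eq:moment} for the observed order of defaults, each multiplied by a product of conditionally independent integrals $S_{w^0},\ldots,S_{w^l}$. There are at most $C^{d+1}$ terms of weight $d$, and their moments are bounded by $C^{d+1}$. Moreover $\prod_j|w^j|!\geq(n+1)^{-d}d!$. The conditional $L^2$-norm of $\Delta L(T)$ is therefore at most
\[
N^{-N}\sum_{d\leq N}\frac{C^{d+1}}{\sqrt{d!}}+\sum_{d>N}\frac{C^{d+1}}{\sqrt{d!}},
\]
which gives the assertion.
\end{proof}

\begin{lemma}\label{lem:cara}
For $\M\in\fM_K$ and $N\geq1$, there is $\hat\M\in\fM_K$ with at most $(N+1)(d_N+1)$ regimes and the same moments of weight at most $N$.
\end{lemma}

\begin{proof}
For $\mathbf k=(k_0,\ldots,k_N)\in S_I^{N+1}$, let $\M_{\mathbf k}$ be the market whose chain starts at $0$, moves along $0\to1\to\cdots\to N$ at rate $K$ and stops at $N$. In state $j$ it has the coefficients $\mu(k_j)$ and $\lambda(k_j,\cdot)$.

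Now let $\mathbf k$ be a random path of the discrete chain with initial law $p$ and transition matrix $P:=\Id+Q/K$. Substitute $Q=K(P-\Id)$ in \eqref{eq:moment}. A moment of weight at most $N$ becomes a fixed linear combination of terms
\[
p\,{\rm diag}(\phi_0)P\,{\rm diag}(\phi_1)\cdots P\,{\rm diag}(\phi_j)\one=\mathbf E[\phi_0(k_0)\cdots\phi_j(k_j)],\qquad j\leq N,
\]
where the $\phi_l$ are fixed polynomials in the coefficients. The corresponding term for $\M_{\mathbf k}$ is $\phi_0(k_0)\cdots\phi_j(k_j)$. So the moment vector of $\M$ is the mean of that of $\M_{\mathbf k}$.

By Richter's form of Carath\'eodory's theorem (see \cite[Theorem 2.2]{DK}), the mean of an integrable random vector in $\R^{d_N}$ is a convex combination of at most $d_N+1$ of its values. Take for $\hat\M$ the disjoint union of the corresponding markets $\M_{\mathbf k}$, with the convex weights as initial law.
\end{proof}

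\begin{theorem}\label{thm:upper}
As $m\to\infty$,
\begin{align*}
\sup_{\M\in\fM_K}\max\{\mathcal R_m(\M),\mathcal K_m(\M)\}\leq\exp\{-(\kappa_n^{-1}-o(1))\ln m\ln\ln m\}.
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{eq:dN}, we can choose $N=(\kappa_n^{-1}-o(1))\ln m$ with $(N+1)(d_N+1)\leq m$. Lemmas~\ref{lem:cara} and~\ref{lem:taylor} provide $\hat\M\in\fM_K^m$ with $\Ex^*|\Delta L(T)|^2\leq N^{-(1-o(1))N}$. Apply Lemma~\ref{lem:stab}(a) and (c).
\end{proof}

\section{A market attaining the lower bound}\label{sec:lower}

This section proves that Theorem~\ref{thm:upper} is sharp. We first show that a good reduction must nearly match the pre-default moments. We then construct moments that no small chain can nearly match.

\subsection{Recovery of the moments}

Let $\Ex^0$ be the expectation under $\Px^*$ conditioned on no default in $[0,T]$, an event of probability $e^{-nT}$. Under this law $W$ is a Brownian motion, $L(t)$ is tame and \eqref{eq:holder} remains valid. Throughout the section, $A$, $B_i$, $\Lambda_i$ and $G_w$ are evaluated at $z=0$. We put
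\begin{align*}
\delta=\delta(\M,\hat\M):=\sup_{t\leq T}\big(\Ex^0|\Delta L(t)|^2\big)^{1/2}.
\end{align*}
Proposition~\ref{prop:inverse} only gives information on $[T_0,T]$. The next result extends it to $[0,T]$.

\begin{lemma}\label{lem:continuation}
For $\M,\hat\M\in\fM_K$ we have $\delta^2\preceq\|\Delta c\|_{T_0}^2$.
\end{lemma}

\begin{proof}
Let $\phi$ be one of the functions $\mu_i$ or $\lambda_i(\cdot,0)$, and set
\[
F(t):=\Ex^0\big|L(t)\hat L(t)\Delta\phi^{\rm M}(t)\big|^2=\Ex^0\big|L(t)\,\hat\rho(t)\hat\phi-\hat L(t)\,\rho(t)\phi\big|^2.
\]
By \eqref{eq:holder}, $\epsilon:=\int_{T_0}^TF(t)dt\preceq\|\Delta c\|_{T_0}^2$. Take independent copies $I^1,I^2$ of $I$ and $I^3,I^4$ of $\hat I$. Inserting \eqref{eq:rho} and integrating out $W$, we find a function $U$ with $|U|\leq C$ such that
\[
F(t)=\mathbf E\Big[e^{\int_0^tU(I^1,I^2,I^3,I^4)ds}\big(\hat\phi(I^3(t))-\phi(I^1(t))\big)\big(\hat\phi(I^4(t))-\phi(I^2(t))\big)\Big].
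\]
The product chain has a generator of norm at most $8K$. By the Feynman--Kac formula, the Taylor polynomial $F_d$ of $F$ of degree $d$ at $0$ satisfies $|F-F_d|\leq C^{d+1}/d!$ on $[0,T]$.

Expanding $F_d$ in the Legendre polynomials of $[T_0,T]$ gives $\sup_{[0,T]}|F_d|\leq C^{d+1}\int_{T_0}^T|F_d|dt$. Consequently
\[
\sup_{[0,T]}F\leq C^{d+1}(\epsilon+1/d!)\qquad\text{for every }d.
\]
For $0<\epsilon<1$, take the least $d$ with $d!\geq1/\epsilon$. Then $C^{d+1}\leq C_\eta((d-1)!)^\eta\leq C_\eta\epsilon^{-\eta}$, so $\sup F\preceq\epsilon$. The cases $\epsilon=0$ and $\epsilon\geq1$ are immediate.

By \eqref{eq:holder}, it follows that $\sup_t\Ex^0|\Delta c(t)|^2\preceq\|\Delta c\|_{T_0}^2$. Before the first default,
\[
d\ln L=\sum_i\big\{b_i^{\rm M}dW_i-\big(\tfrac12|b_i^{\rm M}|^2+\lambda_i^{\rm M}-1\big)dt\big\}.
\]
Hence $\sup_t\Ex^0|\Delta\ln L(t)|^2\preceq\|\Delta c\|_{T_0}^2$. Finally use $|\Delta L|\leq(L+\hat L)|\Delta\ln L|$ and \eqref{eq:holder}.
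\end{proof}

The following converse of Lemma~\ref{lem:taylor} is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:extract}
For $\M,\hat\M\in\fM_K$, $N\geq2$ and $|w|\leq N$,
\[
|\Delta(p\,G_w\one)|\leq C^N\big(N^{N/2}\delta+N^{-N/2}\big).
\]
\end{lemma}

\subsection{Construction of the market}

The market is a disjoint union of finite blocks indexed by $j\geq j_0$, where $j_0$ is large and depends only on $n$. We often suppress the index $j$. Put
\begin{align*}
J:=j^2,\qquad a:=\lfloor\ln\ln j\rfloor\geq2,\qquad\Gamma:=\Big\{0,\frac1{4a},\ldots,\frac{a-1}{4a}\Big\},\qquad\mathcal X:=\Gamma^{nJ}.
\end{align*}
We view $x\in\mathcal X$ also as a sequence of $J$ points of $\Gamma^n$, and write $\langle\cdot\rangle$ for the uniform average over $\mathcal X$. The affine function
\[
y(x):=\frac12+\sum_{q=1}^{nJ}a^{1-q}x_q
\]
encodes $x$. Indeed, it maps $\mathcal X$ into $[1/2,3/4]$, and the values at distinct points differ by at least $a^{-nJ}/4$. Define the nonnegative polynomials
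\begin{align*}
\chi(y):=\prod_{g\in\Gamma}(y-g)^2,\qquad
\Xi(s,y):=\chi(y)\Big(y-\frac1j\Big)^2\prod_{1\leq j'\leq j^{3/2},\,j'\neq j}\Big(s-\frac1{j'}\Big)^2,
\end{align*}
and set
\begin{align*}
\ell:=\Big\lceil\frac{nJ}{e^{\kappa_n}-1}+J^{3/4}\Big\rceil,\qquad N=N_j:=2J+2+\ell+\deg\Xi,\\
\mathcal A:=\{\alpha\in\{0,\ldots,a-1\}^{nJ}:|\alpha|\leq\ell\},\qquad M=M_j:=|\mathcal A|.
\end{align*}
Since $\deg\Xi=o(J)$, the ratio $N_j/j^2$ has a positive limit, and $N_{j+1}/N_j\to1$.

\begin{lemma}\label{lem:count}
As $j\to\infty$, $M\geq e^{(\kappa_n-o(1))N}$.
\end{lemma}

\begin{proof}
Put $s:=e^{-\kappa_n}$. Draw the coordinates of $\alpha$ independently, giving $d\in\{0,\ldots,a-1\}$ probability $(1-s)s^d/(1-s^a)$. By \eqref{eq:kappa}, a given $\alpha$ has probability $s^{2J+|\alpha|}(1-s^a)^{-nJ}=s^{2J+|\alpha|}e^{o(J)}$. Each coordinate has bounded variance, and its mean increases to $s/(1-s)$ as $a\to\infty$. By Chebyshev's inequality, $\ell-o(J)\leq|\alpha|\leq\ell$ with probability at least $1/2$. Hence $M\geq\frac12s^{-2J-\ell}e^{-o(J)}$.
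\end{proof}

Call a quantity \emph{moderate} if it is at most $N^{o(N)}$, and \emph{negligible} if it is at most $N^{-\eta'N}$ for some fixed $\eta'>0$ and all large $j$. A moderate multiple of a fixed positive power of a negligible quantity is negligible. Note that $C^N$ and $M\leq|\mathcal X|=a^{nJ}$ are moderate.

For $g\in\Gamma$ and $0\leq d<a$, let $\psi_d(g)$ be $a$ times the coefficient of degree $d$ in the Lagrange polynomial of $\Gamma$ at $g$. Then $a^{-1}\sum_{g}\psi_d(g)g^{d'}=\one_{\{d=d'\}}$ for $0\leq d'<a$, and $|\psi_d|\leq(8a)^a$. Put $\omega:=M^{-1}(8a)^{-anJ}$, so that $1/\omega$ is moderate. For $\zeta\in[-\omega,\omega]^{\mathcal A}$, the function
\[
v_\zeta(x):=1+\sum_{\alpha\in\mathcal A}\zeta_\alpha\prod_{q=1}^{nJ}\psi_{\alpha_q}(x_q)
\]
takes values in $[0,2]$ and satisfies
\begin{align}\label{eq:free}
\langle v_\zeta(x)x^\alpha\rangle=\langle x^\alpha\rangle+\zeta_\alpha,\qquad\alpha\in\mathcal A.
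\end{align}

\begin{lemma}\label{lem:generic}
There is $\zeta^\star\in[-\omega,\omega]^{\mathcal A}$ such that the vector $(\langle v_{\zeta^\star}(x)x^\alpha\rangle)_{\alpha\in\mathcal A}$ has sup-distance at least $\omega/(2M|\mathcal X|)$ from every subspace spanned by at most $M/2$ of the vectors $(x^\alpha)_{\alpha\in\mathcal A}$, $x\in\mathcal X$.
\end{lemma}

\begin{proof}
Choose $\zeta$ uniformly. By \eqref{eq:free}, the vector is uniform on a cube of side $2\omega$. Fix a subspace of dimension $d\leq M/2$, and select $d$ coordinates on which a basis has the largest minor in absolute value. By Cramer's rule, on the subspace each other coordinate is a combination of the selected ones with coefficients in $[-1,1]$.

Suppose that the vector is within $\epsilon:=\omega/(2M|\mathcal X|)$ of the subspace. Given the selected coordinates, each other coordinate then lies in a prescribed interval of length $2(d+1)\epsilon\leq2M\epsilon$. This has probability at most $(2|\mathcal X|)^{-M/2}$. It suffices to consider $|\mathcal X|^{\lfloor M/2\rfloor}$ subspaces, so a union bound finishes the proof.
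\end{proof}

In any market, define the \emph{mark} of a regime $k$ by
\[
u(k):=2(\mu(k)+\lambda(k,0))=(2\sigma_ib_i(k,0))_{i\leq n}.
\]
Given one parameter $\zeta^j$ for each block, we define a market $\M(\boldsymbol\zeta)$ with $\lambda_i\equiv1$ by prescribing its marks. For each $j\geq j_0$ and $x\in\mathcal X$ there is a line of regimes $0\to1\to\cdots\to J+1$, traversed at rate one, whose last regime is absorbing. With $e_1$ the first unit vector:
\begin{itemize}
\item regime $0$ has mark $e_1/j$, which identifies the block;
\item regimes $1,\ldots,J$ have as marks the $J$ points of $x$;
\item regime $J+1$ has mark $y(x)e_1$, which encodes the line.
\end{itemize}
The chain starts in regime $0$ of this line with probability
\begin{align}\label{eq:weights}
\frac{2^{-J}v_{\zeta^j}(x)}{|\mathcal X|\,\Xi(1/j,y(x))}.
\end{align}
We have $\Xi(1/j,y(x))\geq4^{-2a-2}j^{-5j^{3/2}}=e^{-o(J)}$. For $j_0$ large, block $j$ therefore has mass at most $2^{-J/2}$, and these masses sum to less than one. The remaining mass is put on one absorbing regime with mark $0$.

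All marks lie in $[0,1]^n$, so $\mu_i=u_i/2-1\in[-1,-1/2]$. Thus $\M(\boldsymbol\zeta)\in\fM_1$, and it satisfies the hypothesis of Proposition~\ref{prop:inverse}. Let $\M^\star$ be the market obtained by using Lemma~\ref{lem:generic} in every block. It depends only on $n$.

\subsection{Rigidity of approximating markets}

For a market in $\fM_K$, put $\bar q:=(n+1)K$ and
\[
P:=\Id+\bar q^{-1}(A-n\,\Id)=\Id+\bar q^{-1}\Big(Q-\sum_i\Lambda_i\Big).
\]
This matrix is nonnegative with row sums at most one. Fix a block index $j$ and let $\beta:=2^{-J}\bar q^{-J-1}$. To each path $(k_0,\ldots,k_{J+1})$ of regimes, assign the mass
\[
\beta^{-1}\,p_{k_0}P_{k_0k_1}\cdots P_{k_Jk_{J+1}}\,\Xi(u_1(k_0),u_1(k_{J+1})),
\]
and place it at the point $(x,y)=((u(k_1),\ldots,u(k_J)),u_1(k_{J+1}))$. This defines a finite \emph{nonnegative} measure $\nu$ on $[-4K,4K]^{nJ+1}$. If the market has $m$ regimes, the coordinate $y$ takes at most $m$ values under $\nu$. For a polynomial $F$, let $|F|_1$ be the sum of the absolute values of its coefficients.

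\begin{lemma}\label{lem:transfer}
Fix $\eta\in(0,1/2)$. For all large $j$, the following holds for every $\boldsymbol\zeta$. If $\hat\M\in\fM_K$ and $\delta(\M(\boldsymbol\zeta),\hat\M)\leq N^{-(1/2+\eta)N}$, then every polynomial $F(x,y)$ of degree at most $\ell$ satisfies
\begin{align}\label{eq:transfer}
\Big|\int Fd\hat\nu-\langle v_{\zeta^j}(x)F(x,y(x))\rangle\Big|\leq|F|_1N^{-\eta N/2}.
\end{align}
\end{lemma}

\begin{proof}
A monomial of degree $d$ in the marks $u(k_0),\ldots,u(k_{J+1})$, summed against $p_{k_0}P_{k_0k_1}\cdots P_{k_Jk_{J+1}}$, gives $pB^{\alpha_0}PB^{\alpha_1}\cdots PB^{\alpha_{J+1}}\one$ times a product of $d$ factors $2\sigma_i$. Since $P$ is affine in $A$, this is a fixed combination of moments $pG_w\one$ with $|w|\leq2J+2+d$. For $d\leq\ell+\deg\Xi$, the weights are at most $N$ and the coefficients have total size at most $C^N$. Also $\beta^{-1}|\Xi|_1\leq C^N$. Lemma~\ref{lem:extract} therefore gives
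\[
\Big|\int Fd\hat\nu-\int Fd\nu\Big|\leq|F|_1C^NN^{-\eta N}.
\]

It remains to compute $\nu$ for $\M(\boldsymbol\zeta)$. The factor $\Xi$ vanishes on the extra absorbing regime, and on paths starting in a block $j'\leq j^{3/2}$ other than $j$. The blocks $j'>j^{3/2}$ have total mass $O(2^{-j^3/2})$. Since $|F\Xi|\leq|F|_1$ on the marks and $j^3$ is of order $N^{3/2}$, they contribute at most $|F|_1N^{-N}$ for large $j$.

In block $j$, the factor $\Xi$ vanishes unless the path ends in the last regime of its line. This requires $J+1$ forward steps, each of weight $1/\bar q$. By \eqref{eq:weights}, the block contributes exactly $\langle v_{\zeta^j}(x)F(x,y(x))\rangle$.
\end{proof}

\begin{proposition}\label{prop:rigid}
Fix $\eta\in(0,1/2)$. For all large $j$, every $\hat\M\in\fM_K$ with at most $M_j/2$ regimes satisfies $\delta(\M^\star,\hat\M)>N_j^{-(1/2+\eta)N_j}$.
\end{proposition}

\begin{proof}
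Suppose that this fails for infinitely many $j$, and argue along them. Taking $F=1$ in \eqref{eq:transfer} shows that $\hat\nu$ has mass at most $3$. Next take
\[
F_0(x,y):=(y-y(x))^2+\sum_{q=1}^{nJ}\chi(x_q).
\]
This polynomial is nonnegative, has degree $2a\leq\ell$, and $|F_0|_1$ is moderate. It vanishes at $(x,y(x))$ for $x\in\mathcal X$. Hence $\int F_0d\hat\nu\leq\epsilon$, where $\epsilon:=|F_0|_1N^{-\eta N/2}$ is negligible. Because $\hat\nu$ is nonnegative, the set $E:=\{F_0\leq\sqrt\epsilon\}$ satisfies $\hat\nu(E^c)\leq\sqrt\epsilon$.

Let $[x]\in\mathcal X$ be obtained by rounding each coordinate to a nearest point of $\Gamma$. Every other point of $\Gamma$ is at distance at least $1/(8a)$ from $x_q$, so $\chi(x_q)\geq(8a)^{-2a}|x_q-[x]_q|^2$. On $E$ we obtain
\[
|x-[x]|_\infty\leq(8a)^a\epsilon^{1/4},\qquad|y-y([x])|\leq\epsilon^{1/4}+2|x-[x]|_\infty.
\]
Both bounds are negligible. In particular $|y-y([x])|<a^{-nJ}/8$, so on $E$ the value of $y$ determines $[x]$. As $y$ takes at most $M/2$ values under $\hat\nu$, the same is true of $[x]$ on $E$. The vector $(\int_E[x]^\alpha d\hat\nu)_{\alpha\in\mathcal A}$ thus lies in one of the subspaces of Lemma~\ref{lem:generic}.

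On the other hand, for $\alpha\in\mathcal A$,
\[
\Big|\int x^\alpha d\hat\nu-\int_E[x]^\alpha d\hat\nu\Big|\leq(4K)^\ell\sqrt\epsilon+3\ell(8a)^a\epsilon^{1/4},
\]
which is negligible. By \eqref{eq:transfer} with $F=x^\alpha$, the vector $(\langle v_{\zeta^\star}(x)x^\alpha\rangle)_\alpha$ is at negligible distance from that subspace. This contradicts Lemma~\ref{lem:generic}, because $2M|\mathcal X|/\omega$ is moderate.
\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{thm:lower}
Let $K\geq1$, and let $\Theta\subset(0,\infty)$ be compact with at least two points. As $m\to\infty$, each of the four quantities
\[
\mathcal R_m(\M^\star),\qquad\sup_{\M\in\fM_K}\mathcal R_m(\M),\qquad\mathcal K_m(\M^\star),\qquad\sup_{\M\in\fM_K}\mathcal K_m(\M)
\]
equals $\exp\{-(\kappa_n^{-1}+o(1))\ln m\ln\ln m\}$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. Given $m$, let $j$ be the least index with $M_j\geq2m$. Then $j\to\infty$ and $M_{j-1}<2m$. Lemma~\ref{lem:count} and $N_j/N_{j-1}\to1$ give $N_j\leq(\kappa_n^{-1}+o(1))\ln m$.

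Proposition~\ref{prop:rigid} shows that $\delta(\M^\star,\hat\M)^2\geq N_j^{-(1+o(1))N_j}$, uniformly over $\hat\M\in\fM_K^m$. By Lemma~\ref{lem:continuation}, Proposition~\ref{prop:inverse}(a) and Lemma~\ref{lem:stab}(a),
\[
\delta^2\preceq\|\Delta c\|_{T_0}^2\preceq\sup_{\theta\in\Theta}\Reg_\theta(\hat\pi^\theta;\M^\star).
\]
By Lemma~\ref{lem:stab}(c), also $\delta^2\preceq\KL(\Px|\hat\Px)$. Both errors are therefore at least $N_j^{-(1+o(1))N_j}$, which is the required bound.
\end{proof}

\section{General strategies and unbounded switching rates}\label{sec:general}

In this section $\Theta=\{\theta\}$ is a single point. We first drop the requirement that the strategy come from a reduced market. Let $\mathcal N(\epsilon)$ be the least size of a set $\mathcal S\subset\mathcal U$ such that every $\M\in\fM_K$ admits some $\pi\in\mathcal S$ with $\Reg_\theta(\pi;\M)\leq\epsilon$. Any scheme that outputs a finite description of an $\epsilon$-optimal strategy, such as the weights of a network, needs about $\log_2\mathcal N(\epsilon)$ bits on some market.

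\begin{theorem}\label{thm:bits}
For every $K\geq1$ and $\theta>0$, as $\epsilon\downarrow0$,
\[
\log_2\mathcal N(\epsilon)=\exp\left\{(\kappa_n+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right\}.
\]
\end{theorem}

\begin{proof}
Moments of weight at most $N$ are bounded by $C^N$. Divide their range into $\exp\{O(d_NN\ln N)\}$ cubes of side $N^{-N}$. For each cube that is attained, keep the optimal strategy of one market. By Lemmas~\ref{lem:taylor} and~\ref{lem:stab}, these strategies achieve regret at most $N^{-(1-o(1))N}$ on $\fM_K$. This is at most $\epsilon$ for some $N=(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$, and \eqref{eq:dN} gives the upper bound.

For the lower bound, let $\mathcal C_j$ consist of the $2^{M_j}$ markets $\M(\boldsymbol\zeta)$ with $\zeta^j\in\{-\omega,\omega\}^{\mathcal A}$ and all other parameters zero. Fix $\eta\in(0,1/2)$. Take two members $\M,\hat\M$ whose parameters differ at $\alpha$, and suppose that $\delta(\M,\hat\M)\leq N^{-(1/2+\eta)N}$. Apply Lemma~\ref{lem:transfer} with $F=x^\alpha$ to the pairs $(\M,\hat\M)$ and $(\hat\M,\hat\M)$. By \eqref{eq:free} we get $2\omega\leq2N^{-\eta N/2}$, which is false for large $j$. Since $\eta$ is arbitrary, Lemma~\ref{lem:continuation} and Proposition~\ref{prop:inverse}(b) yield
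\begin{align}\label{eq:packing}
\|\Delta\pi^\theta\|_0^2\geq N_j^{-(1+o(1))N_j}\qquad\text{uniformly over distinct }\M,\hat\M\in\mathcal C_j.
\end{align}
By Lemma~\ref{lem:stab}(a) and (d), for large $j$ no strategy in $\mathcal U$ has regret at most $N_j^{-(1+\eta)N_j}$ in two members of $\mathcal C_j$.

Take the largest $j$ with $N_j^{-(1+\eta)N_j}\geq\epsilon$. Then $\log_2\mathcal N(\epsilon)\geq M_j$ and $(1+\eta)N_j\sim\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. Apply Lemma~\ref{lem:count} and let $\eta\downarrow0$.
\end{proof}

Finally, we allow the reduced chain to switch arbitrarily fast, and put
\[
\mathcal R_m'(\M):=\inf_{\hat\M\in\fH_K^m}\Reg_\theta(\hat\pi^\theta;\M).
\]
The generators now form an unbounded set. Nevertheless, the following bound holds; see Appendix~\ref{app}.

\begin{lemma}\label{lem:partition}
For $m\geq1$ and $0<\epsilon\leq1/2$, the class $\fH_K^m$ can be split into at most $(m/\epsilon)^{Cm^2}$ parts, within each of which $\Ex^*|\Delta L(T)|^2\leq C\epsilon$.
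\end{lemma}

\begin{theorem}\label{thm:fast}
Let $K\geq1$ and $\theta>0$.
\begin{itemize}
\item[\rm(a)] As $m\to\infty$,
\[
\kappa_n^{-1}-o(1)\leq\frac{-\ln\sup_{\M\in\fM_K}\mathcal R'_m(\M)}{\ln m\ln\ln m}\leq2\kappa_n^{-1}+o(1).
\]
\item[\rm(b)] $\inf_{m\geq1}\sup_{\M\in\fH_K}\mathcal R_m'(\M)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that a family of more than $(m/\epsilon)^{Cm^2}$ markets in $\fH_K$ all satisfy $\mathcal R_m'<\epsilon$. Then two of them have reductions with regret below $\epsilon$ that lie in the same part of Lemma~\ref{lem:partition}. By Lemma~\ref{lem:stab}(a), (c) and the triangle inequality, the optimal strategies of these two markets satisfy
\begin{align}\label{eq:pigeon}
\|\Delta\pi^\theta\|_0^2\preceq\epsilon.
\end{align}

(a) The first inequality follows from Theorem~\ref{thm:upper}. For the second, fix $\eta>0$, take the least $j$ with $M_j\geq m^{2+\eta}$, and put $\epsilon:=N_j^{-(1+\eta)N_j}$. As before, $N_j\leq(2+\eta+o(1))\kappa_n^{-1}\ln m$. For large $m$, the family $\mathcal C_j$ has more than $(m/\epsilon)^{Cm^2}$ members, and \eqref{eq:pigeon} would contradict \eqref{eq:packing}. So some member has $\mathcal R_m'\geq\epsilon$. Let $\eta\downarrow0$.

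(b) Using Rademacher functions, choose step functions $\phi_l:[0,T]\to\{-1,-1/2\}$, $l\geq1$, any two of which differ on half of $[T_0,T]$. Let $\M_l$ be the market in which $I$ is a Poisson process of rate $q_l$, $\lambda_i\equiv1$ and $\mu_i(k)=\phi_l(\min(k/q_l,T))$.

As $q_l\to\infty$, the law of large numbers and Jensen's inequality give $\mu_i^{\rm M}-\phi_l\to0$ in $L^2(d\Px\otimes dt)$. By \eqref{eq:holder} the same holds under $\Px^*$. For sufficiently large rates we thus have $\|\Delta c\|_{T_0}\geq C^{-1}$ for any two of the $\M_l$. Proposition~\ref{prop:inverse}(b) gives $\|\Delta\pi^\theta\|_0\geq C^{-1}$. The family is infinite, and \eqref{eq:pigeon} fails for a small constant $\epsilon$ independent of $m$. Hence $\sup_l\mathcal R_m'(\M_l)\geq\epsilon$ for all $m$.
\end{proof}

\begin{remark}
The second risk sensitivity in Theorem~\ref{thm:lower} only serves to prevent a reduced market from offsetting wrong drifts by wrong default intensities. Suppose that reductions of $\M^\star$ in $\fM_K^m$ must keep $\hat\lambda_i\equiv1$, as those of Lemma~\ref{lem:cara} do. Then Proposition~\ref{prop:inverse}(b) gives the sharp constant $\kappa_n^{-1}$ for a single $\theta$. The exact constant in Theorem~\ref{thm:fast}(a) is left open.
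\end{remark}

\appendix
\section{Proofs of Auxiliary Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Let $\Ex_t$ be the conditional expectation given $\FM_t$ under $\Px$, and put $R:=(X^{\pi^\theta}(T)/X^{\pi^\theta}(t))^{-\gamma}$. Taking $\pi=0$ in \eqref{eq:dpp} gives $\Ex_t[R]=e^{Y(t)}\leq1$.

Let $\xi$ be the stochastic exponential of $-\sum_i\int\sigma_i^{-1}(\mu_i^{\rm M}-r)dW_i^{\rm M}$, where $W_i^{\rm M}:=W_i-\int_0^{\cdot\wedge\tau_i}b_i^{\rm M}ds$. Then $e^{-rt}\xi(t)X^{\pi^\theta}(t)$ is a positive local $\Px$-martingale. Jensen's inequality gives $\Ex_t[\ln R]\geq-C(T-t)$, and hence $-C(T-t)\leq Y(t)\leq0$. The jump of $Y$ at $\tau_i$ is $V_i(\tau_i)$. So the predictable set $\{|V_i(t)|>C(T-t)\}$ is not charged by $H_i$, nor therefore by its compensator. This bounds $Y$ and $V$.

Since $(\sqrt R-1)^2\leq R-1-\ln R$, the Cauchy--Schwarz inequality also gives
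\begin{align}\label{eq:R1}
\Ex_t|R-1|\leq C\sqrt{T-t}.
\end{align}

To bound $Z$, fix $i$, $s<t$ and $|e|\leq1$. Let $\Phi_e$ be the map of the canonical space that adds $e\int_0^\cdot\one_{\{s<u\leq t\wedge\tau_i\}}du$ to $W_i$. Write $\xi_{s,t}:=W_i(t)-W_i(s)$. By the Cameron--Martin formula, $\Ex^*[F\circ\Phi_e]=\Ex^*[F\Psi_e]$ for $F\geq0$, where
\[
\Psi_e:=\exp\{e\xi_{s,t}-e^2(t\wedge\tau_i-s\wedge\tau_i)/2\}.
\]
The map $\Phi_e$ preserves the filtration and $\Psi_e$ is $\FM_t$-measurable. Hence composition with $\Phi_e$ commutes with $\Ex^*[\cdot|\FM_t]$. By \eqref{eq:rho}, it changes $\ln L(t)$ and $\ln L(T)$ by at most $C|e|(t-s)$.

Apply \eqref{eq:dpp} to the strategy $\pi^\theta\circ\Phi_{-e}\in\mathcal U$ and compose with $\Phi_e$. The increments of $W$ after $t$ are unchanged, so \eqref{eq:R1} gives
\begin{align*}
e^{Y(t)}\circ\Phi_e-1\leq\Ex^*\Big[\Big(\frac{L(T)}{L(t)}\circ\Phi_e\Big)(R-1)\,\Big|\,\FM_t\Big]\leq e^{Y(t)}-1+C|e|(t-s)\sqrt{T-t}.
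\end{align*}
Thus $Y(t)\circ\Phi_e-Y(t)\leq C|e|(t-s)\sqrt{T-t}$. Integrate over $E\in\FM_s$, divide by $e$, and let $e\to0$ from both sides. We get
\[
|\Ex^*[\one_EY(t)\xi_{s,t}]|\leq C(t-s)\sqrt{T-t}\,\Px^*(E).
\]
By \eqref{eq:bsde}, the expectation on the left equals $\Ex^*[\one_E\int_s^tZ_idu]+\Ex^*[\one_E\xi_{s,t}\int_s^tfdu]$.

Sum this estimate over a partition of $(s,t]$ and let the mesh tend to zero. We have $|f|\leq C(1+|Z|^2)$, so $\int_0^T|f|du\in L^2$ by the BMO property. The largest increment of $W_i$ tends to zero in $L^2$, so the terms containing $f$ vanish in the limit. Therefore
\[
\Big|\Ex^*\Big[\one_E\int_s^tZ_idu\Big]\Big|\leq C\,\Px^*(E)\int_s^t\sqrt{T-u}\,du.
\]
The sets $E\times(s,t]$ form a semiring generating the predictable $\sigma$-field, so $|Z_i(t)|\leq C\sqrt{T-t}$ a.e.

Finally, the left side of \eqref{eq:foc} is now bounded. Its right side tends to $-\infty$ as $\pi_i^\theta\to-\infty$ and to $+\infty$ as $\pi_i^\theta\uparrow1$, uniformly in $\lambda_i^{\rm M}\in[K^{-1},K]$ and bounded $V_i$. This gives the bounds on $\pi_i^\theta$.
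\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Write $G_w=A^{a_0}B_{i_1}A^{a_1}\cdots B_{i_k}A^{a_k}$ and $j:=\sum_la_l$, so that $2j+k\leq N$. Put
\[
\Psi(s_0,\ldots,s_k):=p\,e^{s_0A}B_{i_1}e^{s_1A}\cdots B_{i_k}e^{s_kA}\one.
\]
Iterating the mild form of the pre-default equation shows that $\Psi(t_1,t_2-t_1,\ldots,t-t_k)$ is the kernel of $dW_{i_1}(t_1)\cdots dW_{i_k}(t_k)$ in the chaos expansion of $L(t)$. Use the isometry at each $t$ and integrate over $t\leq T$. This gives
\[
\int_{s_l\geq0,\ \sum_ls_l\leq T}|\Delta\Psi(s)|^2ds\leq T\delta^2.
\]
The simplex contains the box with sides $\varsigma_l:=T(a_l+1)/(N+1)$. Hence $F(x):=\Delta\Psi(\varsigma_0x_0,\ldots,\varsigma_kx_k)$ has norm at most $C^NN^{k/2}\delta$ in $L^2([0,1]^{k+1})$. The part of its Taylor series of degree $d$ is bounded on the cube by $C^{k+d+1}/d!$. Its Taylor polynomial $F_N$ of degree $N$ therefore satisfies
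\[
\|F_N\|_{L^2([0,1]^{k+1})}\leq C^N(N^{k/2}\delta+N^{-N}).
\]

Expand $F_N$ in products of orthonormal Legendre polynomials of $[0,1]$. At most $2^{2N+1}$ products occur, each of total degree at most $N$. The coefficients of the orthonormal polynomial of degree $d$ have absolute sum at most $12^d$. Thus every coefficient of $F_N$ is at most $C^N\|F_N\|_{L^2}$ in absolute value.

The coefficient of $x_0^{a_0}\cdots x_k^{a_k}$ is $\Delta(pG_w\one)\prod_l\varsigma_l^{a_l}/a_l!$, and $\prod_l\varsigma_l^{a_l}/a_l!\geq(T/(N+1))^j$. We conclude that
\[
|\Delta(pG_w\one)|\leq C^N(N^{j+k/2}\delta+N^{j-N}).
\]
The lemma follows since $j+k/2\leq N/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
We use the steepest increase property, proposed by O'Cinneide~\cite{OC} and proved in general by Yao~\cite{Yao}; see also \cite{HHHT}. It states that if $\varphi$ is the density of the absorption time of a Markov chain with $m$ transient states, then $t^{1-m}\varphi(t)$ is nonincreasing on $(0,\infty)$.

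Adding unused regimes, we may assume that all markets have exactly $m$ regimes. Start the chain at $k$, and kill it at rate $\eta^2$ everywhere and at the additional rate $\eta$ in state $l$. Then $\varphi(t)/\eta\to(e^{tQ})_{kl}$ as $\eta\downarrow0$. Hence $e^{sQ}\geq(s/t)^{m-1}e^{tQ}$ entrywise for $0<s\leq t$. Both matrices are stochastic, so in the operator norm of $\ell^\infty$,
\begin{align}\label{eq:steep}
\|e^{tQ}-e^{sQ}\|\leq2m(t-s)/t.
\end{align}
This bound is trivial for $s=0$.

Put $\varsigma:=\epsilon/m$. Place two markets in the same part if the entries of $p$, $\mu$, $\lambda$ and $e^{\varsigma Q}$ agree after rounding down to multiples of $\varsigma^2/m$. There are at most $(m/\epsilon)^{Cm^2}$ parts. Within a part, $d(t):=\|e^{t\hat Q}-e^{tQ}\|$ satisfies $d(l\varsigma)\leq l\varsigma^2$ for integers $l$. By \eqref{eq:steep}, $d(t)\leq T\varsigma+\min(2,4m\varsigma/t)$, and so $\int_0^Td(t)^2dt\leq C\epsilon$.

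The mild form of \eqref{eq:zakai} is
\[
\rho(t)\phi=pe^{tQ}\phi+\sum_i\int_0^t\rho(s-)B_ie^{(t-s)Q}\phi\,dW_i(s)+\sum_i\int_0^t\rho(s-)(\Lambda_i-\Id)e^{(t-s)Q}\phi\,d\Upsilon_i(s),
\]
where $B_i$ and $\Lambda_i$ are evaluated at $H(s-)$, which takes at most $2^n$ values. Let $U(t):=\sup_{|\phi|\leq1}\Ex^*|\Delta\rho(t)\phi|^2$. It\^o's isometry gives
\[
U(t)\leq C\Big(\epsilon+d(t)^2+\int_0^tU(s)ds\Big),
\]
so $\int_0^TU(t)dt\leq C\epsilon$ by Gronwall's lemma. For $\phi=\one$, the first term of the mild form equals one in both markets. Thus $\Ex^*|\Delta L(T)|^2\leq C(\epsilon+\int_0^TU(t)dt)\leq C\epsilon$.
\end{proof}

\end{document}
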